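# A geometric phase sets the black-box coherent cost of a quantum model's Fisher matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running a quantum model coherently might be expected to take the square root of a shot budget. For the empirical Fisher matrix it does not. We determine, up to logarithmic factors, the worst-case number of black-box phase queries needed to estimate this matrix under squared loss. The model has $p$ parameters, $B$ samples and squared gradient norms at most $G\le1$, and the target Frobenius error is $\xi G$. The lower bound holds for large $p$ and for $\xi$ between $e^{-p/4}$ and a small constant. When $B\ge\xi^{-2}$ the cost is
$$G^{-1/2}\min\{p\,\xi^{-2},\;p^{5/4}\xi^{-3/2},\;p^{7/4}\xi^{-1}\}.$$
For every $B>p$ there is also a range of precisions in which the cost grows only as $\xi^{-1/2}$. The quarter powers of $p$ are attained without estimating any gradient: oscillators are driven round a closed loop whose area is a quadratic form of the gradient. The matching lower bound comes from a dimension-free inequality for the derivatives of a query algorithm's output probabilities.

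## Introduction

The empirical Fisher matrix of a variational quantum model averages the outer products of its per-sample loss gradients. Capacity measures such as the effective dimension are computed from matrices of this kind [1,2]. Sulimov and Lehmann [1] found what it costs in shots. To leading order, an error of $\xi$ times its trace takes
$$N\simeq\frac{2h\,p^2V}{\xi^2G}\tag{1}$$
executions, where $V$ is the readout variance, $G$ the squared gradient norm and $h$ a heterogeneity factor. They proved that, once the shots are well allocated, no structure-blind measurement of the shift circuits does asymptotically better. They left open a bound over coherent-access algorithms.

For one expectation value, coherent access replaces $N$ by $\sqrt N$. With $V$ and $h$ of order one, that would suggest $p/(\xi\sqrt G)$ queries here. We show that in the black-box model of Gilyén, Arunachalam and Wiebe [3] the worst-case cost is larger, by a factor that reaches $p^{3/4}$.

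This paper gives the cost for every data-set size, under squared loss with $G\le1$.

- First, an algorithm writes quadratic forms of the gradients directly into a phase and reads the whole matrix with one Fourier transform (Theorem 1).
- Second, no algorithm in the model improves on it by more than logarithms, for large $p$ and $e^{-p/4}\le\xi\le\xi_0$ with $\xi_0$ a constant (Theorem 2).
- Third, the same law holds at each prescribed effective rank. At moderate precision the cost stays linear in the effective rank and quadratic in the inverse error, as it is for shots (Corollary).

Box 1 fixes the setting.

> **Box 1. The setting.**
>
> *Model.* On sample $i\le B$ the output $f_i(\theta)$ is the expectation of an observable of norm at most 1. Each of the $p$ angles enters one Pauli rotation. The labels are known and satisfy $|y_i|\le1$. The working point is $\theta=0$.
>
> *Fisher matrix.* With $\ell_i=(f_i-y_i)^2$ and $g_i=\nabla\ell_i(0)$, it is $F=B^{-1}\sum_ig_ig_i^{\mathsf T}$. Its effective rank is $\mathrm{PR}(F)=(\operatorname{tr}F)^2/\|F\|_F^2$.
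>
> *Promise.* $\|\nabla f_i(0)\|^2\le G\le1$ for every $i$. Hence $\|g_i\|^2\le16G$.
>
> *Query.* One use of $|i,\theta,s\rangle\mapsto e^{\mathrm isf_i(\theta)}|i,\theta,s\rangle$, with $|s|\le1$, on any superposition. This includes inverse and controlled queries. The algorithm has no other access to the model, and operations that do not depend on the model are free. A query can be built from logarithmically many coherent runs of the circuit and its inverse [3].

Three lines of earlier work are closest. The first concerns gradients and means. Jordan's algorithm [4], refined in Ref. [3], finds one gradient to Euclidean error $\epsilon$ in about $p/\epsilon$ queries, and Cornelissen [5] proved the matching lower bound for smooth functions. Cornelissen, Hamoudi and Jerbi [6] determined the cost of a multivariate mean when the vector to be averaged is itself queried, and Ref. [7] applies their method to matrix products. Feeding gradient estimates into such a mean estimator takes about $p/\xi$ estimates of cost $p/\sqrt G$ each. Theorem 1 saves a factor $p^{1/4}$ over this route. Theorem 2 exceeds the single-gradient lower bound by up to $p^{3/4}$.

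The second concerns nonlinear phases. The phase acquired round a loop of oscillator displacements is the mechanism of trapped-ion gates [8], and Zhao, Yang and Chiribella [9] used it to measure a product of two displacements. Kannan, Venkatesh and Cotler [10] give algorithms for polynomial functionals of a phase oracle's gradient. Childs [11] obtains a Gram-matrix phase from three matrix–vector queries. The loop is borrowed from this line of work. What we add is its cost in $p$ dimensions with bounded phase queries, and its optimality for a matrix averaged over data.

The third concerns lower bounds. Query algorithms are completely bounded forms [12], which is a stronger property than being bounded. We exploit this with commuting operators of the kind introduced by Varopoulos [13]. The resulting estimate plays the part of an XOR lemma, as known for Boolean functions [14], and an inequality of Esseen's type [15] turns it into a bound on estimation.

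## Results

### How many coherent queries does a stated precision need?

The data set enters through one number,
$$b=\min\{B,\ \xi^{-2},\ p/\xi\}.$$
The second entry is the number of random samples that determine $F$ to the target error. The third is the number of accesses that suffice when the samples are visited in superposition. Define
$$
\mathcal L(p,B,\xi,G)=\frac1{\sqrt G}\times
\begin{cases}
p\sqrt b/\xi,& b\le p,\\[2pt]
\max\{p^{3/2}/\xi,\ p^{5/4}\sqrt{b/\xi}\},& b>p.
\end{cases}\tag{2}
$$

**Theorem 1 (the attainable cost).** *For all $p,B\ge1$ and $\xi,G\in(0,1]$, there is an algorithm that makes $\mathcal L\cdot\operatorname{polylog}(2p/(\xi G))$ queries and, on every model of Box 1, returns $\hat F$ with $\|\hat F-F\|_F\le\xi G$ with probability at least $2/3$.*

**Table 1. The six regimes of Eq. (2).**

| Range | $\sqrt G\,\mathcal L$ | Method |
|---|---|---|
| $B\le\min(p,\xi^{-2})$ | $p\sqrt B\,\xi^{-1}$ | estimate every gradient |
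| $\xi^{-2}\le\min(B,p)$ | $p\,\xi^{-2}$ | estimate a subsample of gradients |
| $p\le\xi^{-2}\le\min(B,p^2)$ | $p^{5/4}\xi^{-3/2}$ | loops on a subsample |
| $\sqrt p/\xi\le B\le\min(\xi^{-2},p/\xi)$ | $p^{5/4}\sqrt B\,\xi^{-1/2}$ | one loop per sample |
| $p\le B\le\sqrt p/\xi$ | $p^{3/2}\xi^{-1}$ | one loop per sample |
| $p^2\le p/\xi\le B$ | $p^{7/4}\xi^{-1}$ | loops in superposition |

**Where the quarter powers come from.** About $\lambda\sqrt p$ queries displace $p$ oscillators by $\lambda g$. Displacing their positions along $g$ and their momenta along $Xg$, and then undoing both moves, leaves a phase proportional to $g^{\mathsf T}Xg$. The cost follows the perimeter of this loop, while the phase follows its area.

For a matrix $X$ with standard Gaussian entries, the phase $t\,g^{\mathsf T}Xg$ costs about $1+p^{3/4}\sqrt t+t\sqrt{pG}$ queries (Lemma B). A phase of order one has $t=1/G$ and so costs $p^{3/4}/\sqrt G$. Learning $g$ to constant relative error would cost $p/\sqrt G$.

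### Can any coherent algorithm do better?

An algorithm may choose its angles adaptively, query all samples in superposition and keep quantum memory throughout. None of this improves on Eq. (2).

**Theorem 2 (optimal among phase-query algorithms).** *There are absolute constants $c,\xi_0,p_0>0$ with the following property. Let $p\ge p_0$, $B\ge1$, $0<G\le1$ and $e^{-p/4}\le\xi\le\xi_0$. Any algorithm that achieves $\|\hat F-F\|_F\le\xi G$ with probability at least $2/3$ on every model of Box 1 makes at least $c\,\mathcal L$ queries in the worst case.*

The hard models are circuits with the mean-$Z$ readout of Ref. [1]. The main difficulty is the term $p^{5/4}\sqrt{b/\xi}$. It keeps growing with $b$ although $F$ has only $p^2$ entries, so the proof must charge the algorithm for each sample separately. Lemma D does so. It shows that an algorithm that cannot afford a loop on most samples is almost uncorrelated with the product of their phases.

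### Does coherent access remove the price of the effective rank?

For error $\varepsilon\|F\|_F$, the shot budget (1) is proportional to $\mathrm{PR}(F)/\varepsilon^2$. The coherent cost depends on the same combination.

**Corollary (each effective rank).** *There are absolute constants $C,\varepsilon_0,p_0$ such that the following holds for $p\ge p_0$, an integer $1\le r\le\min(B/2,p)$ and $e^{-p/5}\le\varepsilon\le\varepsilon_0$. Consider the models of Box 1 with $\operatorname{tr}F\ge G/4$ and $r/C\le\mathrm{PR}(F)\le Cr$. Their worst-case cost for error $\varepsilon\|F\|_F$ is $\mathcal L(p,B,\varepsilon/\sqrt r,G)$, up to logarithmic factors.*

In particular, while $r/\varepsilon^2\le\min(B,p)$ the cost is
$$\frac{p\,r}{\varepsilon^2\sqrt G}.$$
In this range coherent access takes the square root of $p^2/G$ and leaves the factor $r/\varepsilon^2$ unchanged.

## Discussion

Equation (2) says how far black-box coherent access can improve the budget of Ref. [1] in the worst case. It has no single precision exponent. For $p\ll B\ll p^2$, tightening the target moves the exponent of $1/\xi$ through $2$, $3/2$, $1/2$ and finally $1$. The exponent $1/2$ does not break the Heisenberg limit, because the cost in that range lies above the line $p^{3/2}/(\xi\sqrt G)$ that it eventually joins.

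The result is restricted in several ways.

- It counts queries, leaves logarithmic factors open and presumes fault tolerance. The algorithm holds a $p\times p$ matrix in superposition.
- Theorem 2 concerns access to the function values. It does not bind an algorithm that knows the circuit's structure or uses the rest of its output state.
- The query model takes no advantage of a small readout variance, as the shot budget does.
- The bound $G$ applies to every sample, so the result is most informative when the gradients have comparable lengths.
- A single function of $F$, such as the effective dimension, may be cheaper than the matrix.

## Methods

### Notation and standard tools

The letters $c$ and $C$ denote positive absolute constants that may change between lines. Matrices carry the Frobenius inner product, and $\|X\|$ is the operator norm. Put $J=\lceil C\log(2p/(\xi G))\rceil$ with $C$ large. The notation $\tilde O$ hides powers of $J$. An error is *negligible* if it is at most $e^{-cJ}$ times a fixed polynomial in $J$ and $p/(\xi G)$. Polynomially many such errors sum to an arbitrarily small constant.

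We use two conversions from Ref. [3], restated as Lemmas 2.11 and 2.12 of Ref. [6]. Each acts separately on every value of a control label $u$, has error $\zeta$, and uses its input and the inverse $O(\log(1/\zeta))$ times.

1. A unitary that raises a flag with probability $q_u$ yields the phase $e^{\mathrm isq_u}$, for $|s|\le1$.
2. The controlled phase $e^{\mathrm iq_u}$, with $q_u\in[1/4,3/4]$, yields a unitary that raises a flag with probability $q_u$.

We also use the greedy packing bound. A subset of $\{\pm1\}^n$ of density $\beta$ contains at least $\beta e^{n/8}$ points at pairwise Hamming distance at least $n/4$. This holds because a ball of that radius has density at most $e^{-n/8}$, by Hoeffding's inequality.

Continuous registers are a convenience. Rounding $(\theta,s)$ to a fine finite grid changes a query arbitrarily little in operator norm. After rounding, the states reached by an algorithm span a finite-dimensional space.

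### Circuits and observables

For $a\in\mathbb R^p$ with $\|a\|\le1/2$, the lower bound uses
$$f_a(\theta)=\langle a,\phi(\theta)\rangle,\qquad \phi_j(\theta)=\sin\theta_j\prod_{l<j}\cos\theta_l.\tag{3}$$
Here $\|\phi\|^2=1-\prod_j\cos^2\theta_j\le1$, $f_a(0)=0$ and $\nabla f_a(0)=a$. With label $-1$ the loss gradient is $2a$.

To realise Eq. (3), take pairwise anticommuting Pauli strings $\Gamma_0,\dots,\Gamma_{p+1}$, with $\Gamma_0$ the Pauli $Z$ of the first qubit. Encode the sample as a $+1$ eigenvector of
$$\sum_{j=1}^p2a_j\Gamma_j+\sqrt{1-4\|a\|^2}\,\Gamma_{p+1}.$$
Anticommutation gives $\langle\Gamma_0\rangle=0$ and $\langle\Gamma_j\rangle=2a_j$ for $1\le j\le p$.

Apply $U_1\cdots U_p$, where $U_j=e^{\theta_j\Gamma_0\Gamma_j/2}$ is a Pauli rotation. We have $U_j^\dagger\Gamma_0U_j=\cos\theta_j\,\Gamma_0+\sin\theta_j\,\Gamma_j$, and $U_j$ commutes with $\Gamma_l$ for $l\ne0,j$. The first qubit therefore has mean $2f_a(\theta)$.

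Finally, apply to each other qubit a CNOT from a fresh $|+\rangle$ ancilla, which makes both of their $Z$ means zero. Copy the first qubit by CNOTs onto fresh $|0\rangle$ ancillas until half of all qubits carry its value. The mean-$Z$ readout is then $f_a$.

### Proof of Theorem 1

**Queries to the loss.** Conversion 2 raises a flag with probability $\frac12+\frac18(f_i-y_i)$. Two independent such flags agree with probability $\frac12+\frac1{32}\ell_i$. Conversion 1 then gives $e^{\mathrm is\ell_i(\theta)}$, for $|s|\le1$, with $\tilde O(1)$ queries and negligible error. We may therefore query $\ell_i$.

The first lemma is the central-difference method of Ref. [3], in the Gaussian form needed here.

**Lemma A (linear phases).** *For $s_0>0$ put $K=\lceil6Js_0\sqrt p\rceil$. With $2JK$ loss queries one can apply $|i,w\rangle\mapsto e^{\pm\mathrm i\tilde\ell_i(w)}|i,w\rangle$, where*
$$\bigl(\mathbb E|\tilde\ell_i(w)-\langle g_i,w\rangle|^2\bigr)^{1/2}\le8JK4^{-J}$$
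*whenever $w\sim\mathcal N(0,s^2I)$ with $s\le s_0$.*

*Proof.* Iterating the shift rule bounds every partial derivative of $f_i$ by 1. By Leibniz's rule, the partial derivatives of $\ell_i$ of order $k$ are then bounded by $4\cdot2^k$.

Let $T_k$ be the degree-$k$ Taylor term of $\ell_i$. All mixed moments of $w$ are non-negative, so
$$\mathbb E\,T_k(w)^2\le\frac{16\cdot4^k}{k!^2}\,\mathbb E\Bigl(\sum_jw_j\Bigr)^{2k}=\frac{16\,(4s^2p)^k(2k-1)!!}{k!^2}\le16(9s^2p)^k.$$

For $1\le|j|\le J$ take the central-difference weights
$$c_j=\frac{(-1)^{j-1}J!^2}{j\,(J+j)!\,(J-j)!}.$$
They satisfy $|c_j|\le1$, and $\sum_jc_jq(j)=q'(0)$ for polynomials $q$ of degree at most $2J$. Set $\tilde\ell_i(w)=K\sum_jc_j\ell_i(jw/K)$. Only terms with $k>2J$ contribute to the error, and $T_k(jw/K)$ has $L^2$ norm at most $4\cdot2^{-k}$. Summing over $j$ and $k$ gives the bound. ∎

**Lemma B (the loop).** *Let a control register hold a $p\times p$ matrix $X$, and let $t\ne0$ be polynomially bounded. With*
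$$\tilde O\bigl(1+p^{3/4}\sqrt{|t|}+|t|\sqrt{pG}\bigr)$$
*queries one can apply the phase $\exp(\mathrm it\,g_i^{\mathsf T}Xg_i)$, using fresh ancillas. For each $i$, the error is negligible in mean square over $X$ with independent $\mathcal N(0,1)$ entries.*

*Proof.* Write $g=g_i$. Take $p$ oscillators in their ground state, with positions $\hat x$ and momenta $\hat\pi$. Each of these has distribution $\mathcal N(0,I/2)$. Put
$$\lambda^2=|t|\sqrt p,\qquad u=\lambda g,\qquad v=(t/\lambda)Xg.$$
The canonical commutation relation gives
$$e^{-\mathrm i\langle v,\hat x\rangle}\,e^{\mathrm i\langle u,\hat\pi\rangle}\,e^{\mathrm i\langle v,\hat x\rangle}\,e^{-\mathrm i\langle u,\hat\pi\rangle}=e^{\mathrm i\langle u,v\rangle}=e^{\mathrm it\,g^{\mathsf T}Xg}.$$
Each factor has the form $e^{\pm\mathrm i\langle g,w\rangle}$, with $w=\lambda\hat\pi$ or $w=(t/\lambda)X^{\mathsf T}\hat x$. Implement it by Lemma A in the momentum or position basis.

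By telescoping, it suffices to bound the error of each factor on the state produced by the exact preceding factors. Let $x_0,\pi_0\sim\mathcal N(0,I/2)$ be independent of $X$. In order of application, $w$ is distributed as
$$\lambda\pi_0,\qquad \frac t\lambda X^{\mathsf T}(x_0+\lambda g),\qquad\lambda\pi_0+tXg,\qquad\frac t\lambda X^{\mathsf T}x_0 .$$
The first and third are centred isotropic Gaussians. So are the second and fourth, conditionally on $x_0$.

The event $\|x_0\|^2>Jp$ has negligible probability. Outside it, all four standard deviations are at most $s_0=\lambda\sqrt J+4|t|\sqrt G$. Lemma A then gives negligible error at cost $\tilde O(1+s_0\sqrt p)$. ∎

**Subsampling.** Let $m=\min(B,\lceil C\xi^{-2}\rceil)$. If $m<B$, draw $m$ samples independently; otherwise keep them all. Their Fisher matrix $F'$ satisfies $\mathbb E\|F'-F\|_F^2\le256G^2/m$ in the first case and equals $F$ in the second. By Markov's inequality, it suffices to estimate $F'$ with mean-square error a small multiple of $\xi^2G^2$ using exact phases. The implementation errors change the output distribution negligibly.

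**The case $b\le p$.** Here $m$ is within a constant factor of $b$. Apply $e^{-\mathrm i\lambda\langle g_i,\hat\pi\rangle}$ to ground-state oscillators, measure their positions and divide by $\lambda$. This gives $g_i+\mathcal N(0,\sigma^2I)$, with $\sigma^2=1/(2\lambda^2)$, at cost $\tilde O(1+\sqrt p/\sigma)$.

Take two independent estimates per sample and average $\hat g_i^{(1)}\hat g_i^{(2)\mathsf T}$, as in the split-shot estimator of Ref. [1]. The mean-square error is at most
$$\frac{32Gp\sigma^2+p^2\sigma^4}{m}.$$
Since $m\xi^2\le C$, the choice $p\sigma^2=c\,m\xi^2G$ suffices. The total cost is $\tilde O(m+p\sqrt m/(\xi\sqrt G))=\tilde O(\mathcal L)$.

**The case $b>p$.** Prepare the matrix register with wavefunction proportional to $e^{-\|X\|_F^2/4}$, and put $\Lambda=Cp/(\xi G)$. Apply the phase $e^{\mathrm i\Lambda\langle X,F'\rangle}$, measure the momenta conjugate to $X$, and divide by $\Lambda$. The result has mean $F'$ and mean-square error $p^2/(4\Lambda^2)$, as required. There are two ways to apply the phase.

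*If $m\le p/\xi$,* then $m$ is within a constant factor of $b$. Run one loop per sample with $t=\Lambda/m$. The cost is
$$\tilde O\bigl(m+p^{3/4}\sqrt{m\Lambda}+\Lambda\sqrt{pG}\bigr)=\tilde O(\mathcal L).$$

*If $m>p/\xi$,* then $b$ is within a constant factor of $p/\xi$. We average in superposition, following Ref. [6]. Take $t=1/(64G\sqrt J)$ and $\varphi_i=t\,g_i^{\mathsf T}Xg_i$. Each $\varphi_i$ is a centred Gaussian with standard deviation at most $1/(4\sqrt J)$. Hence $|\varphi_i|\le1/4$ for all $i\le m$, outside a set of $X$ of negligible probability.

Conversion 2 turns the loops into a flag of probability $\frac12+\varphi_i$. On a uniform superposition of samples, this probability becomes $\frac12+t\langle X,F'\rangle$. Conversion 1, used $\lceil\Lambda/t\rceil=\tilde O(p/\xi)$ times, gives the required phase. Each loop costs $\tilde O(p^{3/4}/\sqrt G)$, so the total is $\tilde O(p^{7/4}/(\xi\sqrt G))$.

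In both versions, every operation before the final measurement only reads $X$, so its distribution stays Gaussian. The sample index may be correlated with $X$. The squared error of one loop is nevertheless at most the sum over $i\le m$ of the mean-square errors in Lemma B, which is negligible. ∎

### Proof of Theorem 2

**The hard models.** Let $Z$ have rows $z_1,\dots,z_m\in\mathbb R^p$, with $m\le B$, and put $\eta=\sqrt{G/(16p)}$. Use Eq. (3) with $a=\eta z_i$ on $\lfloor B/m\rfloor$ samples for each $i$, and with $a=0$ on the rest. If every $\|z_i\|\le2\sqrt p$, this is a model of Box 1, and
$$F=\alpha Z^{\mathsf T}Z,\qquad \frac G{8pm}\le\alpha\le\frac G{4pm}.\tag{4}$$
Under both distributions used below, the norm condition holds with probability at least $0.9$. A successful algorithm therefore estimates $Z^{\mathsf T}Z$ within $8\xi pm$ with probability at least $1/2$.

Suppose the algorithm makes $Q$ queries, and put $\tau=Q\eta$. On each basis state, a query multiplies by $e^{\mathrm i\eta\langle z_i,\phi\rangle}$ for some row $i$ and some real $\phi$ with $\|\phi\|\le1$. This defines the algorithm for every real $Z$.

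For a complex function $\chi$ with $|\chi|\le1$, let
$$P(Z)=\mathbb E[\chi(\hat F)\mid Z].$$
After deferring measurements, $P(Z)$ is a matrix element between unit vectors of a product of $2Q$ queries and of contractions independent of $Z$. With the query arguments on a finite grid, $P$ is a finite sum of plane waves. Bounding each query's norm gives, for real $Y$ with rows $Y_i$,
$$|P(Z+\mathrm iY)|\le\exp\bigl(2\tau\max_i\|Y_i\|\bigr).\tag{5}$$

We need more than this growth bound. The function $\cos\|z\|$ satisfies Eq. (5) with $\tau=1/2$, yet its Laplacian at the origin is $-p$. The next lemma shows that query algorithms incur no such factor of dimension.

**Lemma C (dimension-free derivatives).** *Let $H$ be complex symmetric with $\|H\|\le\delta$, and let $D_i=\sum_{j,l}H_{jl}\,\partial_{z_{ij}}\partial_{z_{il}}$. For all real $Z$, all $\rho>0$ and all integers $k_i\ge0$,*
$$\Bigl|\Bigl(\prod_iD_i^{k_i}\Bigr)P(Z)\Bigr|\le e^{4\rho\tau}\prod_i(2k_i)!\,\Bigl(\frac\delta{\rho^2}\Bigr)^{k_i}.$$

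*Proof.* By scaling, take $\delta=1$. For a power series $u$ in $x\in\mathbb C^p$, let $D=\sum H_{jl}\partial_j\partial_l$ and define
$$u_{k,l}=\frac{\|\nabla^lD^ku(0)\|}{(2k+l)!},\qquad\|u\|_{\mathcal H}^2=\sum_{k,l\ge0}u_{k,l}^2,$$
with the Euclidean norm on tensors. The terms with $k=0$ make this norm definite, and different degrees are orthogonal. The series of finite norm thus form a Hilbert space $\mathcal H$. The constant 1 has norm 1, and the functional $u\mapsto D^ku(0)$ has norm at most $(2k)!$.

Let $v(x)=\langle\phi,x\rangle u(x)$ with $\|\phi\|\le1$. Then
$$D^kv=\langle\phi,x\rangle D^ku+2k\,\partial_{H\phi}D^{k-1}u.$$
Apply $\nabla^l$ at 0. The first term gives $l$ permuted copies of $\phi\otimes\nabla^{l-1}D^ku(0)$. The second contracts $\nabla^{l+1}D^{k-1}u(0)$ with $H\phi$, which has norm at most 1. Hence $v_{0,0}=0$ and otherwise
$$v_{k,l}\le\frac l{2k+l}\,u_{k,l-1}+\frac{2k}{2k+l}\,u_{k-1,l+1},$$
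where terms with a negative index are zero. Multiplication by $\langle\phi,x\rangle$ therefore has norm at most 2 on $\mathcal H$. It follows that multiplication by $e^{\mathrm i\eta\langle z_i+\rho x,\phi\rangle}$ has norm at most $e^{2\eta\rho}$.

Now replace each $z_i$ by $z_i+\rho x_i$ in the product that defines $P$. Let the product act on the algorithm's space tensored with $\mathcal H^{\otimes m}$. Each query is a direct sum of the multiplication operators just bounded, so its norm is at most $e^{2\eta\rho}$. The other factors remain contractions.

Applying the product to the constant series shows that $P(z_1+\rho x_1,\dots,z_m+\rho x_m)$ has norm at most $e^{4\rho\tau}$ in $\mathcal H^{\otimes m}$. Apply to it the tensor product of the functionals $u\mapsto D^{k_i}u(0)$. This gives $\rho^{2\sum k_i}\bigl(\prod_iD_i^{k_i}\bigr)P(Z)$, and the bound follows. ∎

**Lemma D (correlation with a product of quadratic phases).** *Let $Z$ have independent $\mathcal N(0,1)$ entries. Let $X$ be real symmetric with $\|X\|\le\delta$, where $p^{-1/2}\le\delta\le1/4$. Then*
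$$\Bigl|\mathbb E\bigl[P(Z)\,e^{\mathrm i\langle X,Z^{\mathsf T}Z\rangle/2}\bigr]\Bigr|\le3^m\exp\Bigl(-\tfrac15m\|X\|_F^2+12\tau\sqrt{\delta^3p}\Bigr).$$

*Proof.* Put $H=\mathrm iX(I-\mathrm iX)^{-1}$, so that $\|H\|\le\delta$ and $I+H=(I-\mathrm iX)^{-1}$. For complex $|\omega|\le2$, let $\mu_\omega$ be the Gaussian measure on $\mathbb R^p$ with complex covariance $I+\omega H$. In a real eigenbasis of $X$, it is a product of densities $(2\pi v)^{-1/2}e^{-x^2/(2v)}$ with $|v-1|\le2\delta$. The measure $\mu_0$ is the standard Gaussian, and
$$e^{\mathrm iz^{\mathsf T}Xz/2}\,\mu_0(dz)=\det(I-\mathrm iX)^{-1/2}\,\mu_1(dz).$$
The prefactor has modulus $\det(I+X^2)^{-1/4}\le e^{-\|X\|_F^2/5}$. It remains to show that
$$\Bigl|\int P\,d\mu_1^{\otimes m}\Bigr|\le3^me^{12\tau\sqrt{\delta^3p}}.\tag{6}$$

Each one-dimensional factor of $\mu_\omega$ has total variation
$$(\cos\arg v)^{-1/2}\le(1-4\delta^2)^{-1/4}\le e^{2\delta^2}.$$
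The map $\omega\mapsto\mu_\omega$ is holomorphic in $L^1$. Write $\mu_\omega=\sum_k\omega^k\nu_k$. Cauchy's estimate gives $\|\nu_k\|_1\le2^{-k}e^{2\delta^2p}$. With $K=\lceil3\delta^2p\rceil\le4\delta^2p$, the tail $\nu_*=\sum_{k>K}\nu_k$ therefore has total variation at most 1.

For a plane wave $u$, expanding the Gaussian Fourier transform in $\omega$ gives
$$\int u\,d\nu_k=\frac1{2^kk!}\int D^ku\,d\mu_0 .$$
Substitute $\mu_1=\nu_*+\sum_{k\le K}\nu_k$ in every row and expand. Apply Lemma C to each term, with $k_i=0$ on the rows that carry $\nu_*$. This bounds the left side of Eq. (6) by
$$e^{4\rho\tau}\Bigl(1+\sum_{k=0}^K\frac{(2k)!}{2^kk!}\Bigl(\frac\delta{\rho^2}\Bigr)^k\Bigr)^m.$$
For $k\le K$ we have $(2k)!/(2^kk!)=(2k-1)!!\le K^k$. Choose $\rho^2=2K\delta$. The bracket is then at most 3, and $4\rho\le12\sqrt{\delta^3p}$. ∎

**Lemma E (from phases to estimation).** *Let $\Delta$ be a random vector in a Euclidean space, and let $\mathcal S$ be a finite set of diameter at most $L$. Suppose $|\mathbb Ee^{\mathrm i\langle X,\Delta\rangle}|\le\beta$ whenever $X$ is a difference of distinct points of $\mathcal S$. Then, for $R>0$,*
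$$\Pr(\|\Delta\|\le R)\le e^{RL}\bigl(|\mathcal S|^{-1}+\beta\bigr).$$

*Proof.* The function $A(w)=\bigl||\mathcal S|^{-1}\sum_{S\in\mathcal S}e^{\mathrm i\langle S,w\rangle}\bigr|^2$ is even and non-negative. Let $Y\sim\mathcal N(0,s^2I)$ with $s^2=R/L$, and put
$$\bar A(w)=\mathbb EA(w+Y)=|\mathcal S|^{-2}\sum_{S,S'}e^{\mathrm i\langle S-S',w\rangle-s^2\|S-S'\|^2/2}.$$
Then $\mathbb E\bar A(\Delta)\le|\mathcal S|^{-1}+\beta$ and $\bar A(0)\ge e^{-RL/2}$. For $\|w\|\le R$, shifting the Gaussian and using evenness gives
$$\bar A(w)=e^{-\|w\|^2/(2s^2)}\,\mathbb E\bigl[A(Y)\cosh(\langle w,Y\rangle/s^2)\bigr]\ge e^{-RL/2}\bar A(0)\ge e^{-RL}.$$
Markov's inequality completes the proof. ∎

We apply Lemma E to $\Delta=W-\hat W$, where $W$ is a function of $Z$ and $\hat W$ is its estimate computed from $\hat F$. With $\chi=e^{-\mathrm i\langle X,\hat W\rangle}$, the quantity to bound is $|\mathbb E[P(Z)e^{\mathrm i\langle X,W\rangle}]|$. Fix a small absolute constant $c_1$, and then take $\xi_0$ small and $p_0$ large.

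**First family: the terms linear in $1/\xi$.** Put
$$m=\max\{1,\lfloor c_1\min(b,p)\rfloor\},\qquad p'=\lfloor p/2\rfloor,\qquad n=mp',\qquad\sigma=450\,\xi\sqrt m.$$
Since $b\le\xi^{-2}$, we have $\sigma\le1$. Let $W$ be an $m\times p'$ standard Gaussian matrix with rows $W_i$. Set $z_i=(\sqrt p\,e_i,\ \sigma W_i)$, with $e_i$ a coordinate vector of $\mathbb R^{p-p'}$. The norm condition fails with probability at most $pe^{-p/2}$.

An off-diagonal block of $Z^{\mathsf T}Z$ equals $\sigma\sqrt p\,W$. So with probability at least $1/2$, the algorithm finds $W$ within $R=8\sqrt{mp}/450$.

Choose at least $e^{n/8}$ sign matrices at pairwise Hamming distance at least $n/4$. Their diameter is at most $L=2\sqrt n$, so $RL\le n/16$. Each difference $X$ has $\|X\|_F^2\ge n$ and rows of norm at most $2\sqrt{p'}$. Regard $P$ as a function of $W$. The Gaussian shift formula and Eq. (5) give
$$\bigl|\mathbb E[P(W)e^{\mathrm i\langle X,W\rangle}]\bigr|=e^{-\|X\|_F^2/2}\,|\mathbb EP(W+\mathrm iX)|\le\exp\bigl(-n/2+4\tau\sigma\sqrt{p'}\bigr).$$
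If $4\tau\sigma\sqrt{p'}\le n/4$, Lemma E bounds the success probability by $2e^{-n/16}<1/2$, a contradiction. Hence $\tau\ge c\sqrt{mp}/\xi$, that is,
$$Q\ge c\,\frac{p\sqrt{\min(b,p)}}{\xi\sqrt G}.\tag{7}$$
This proves the theorem for $b\le p$.

**Second family: the remaining term.** Let $b>p$ and put
$$m=\lfloor c_1b\rfloor,\qquad\delta=\frac{\sqrt p}{160\,\xi m}.$$
If $\delta>1/4$, then $b\le C\sqrt p/\xi$. In that case $p^{5/4}\sqrt{b/\xi}\le Cp^{3/2}/\xi$, and Eq. (7) suffices.

Assume $\delta\le1/4$. The inequalities $b\le p/\xi$ and $b\le\xi^{-2}$ give, respectively,
$$\delta^2p\ge\frac1{160^2c_1^2},\qquad m\delta^2p\ge\frac{p^2}{160^2c_1}.$$
For small $c_1$ we thus have $\delta\ge p^{-1/2}$, and the number $M=m\delta^2p/1080$ is at least $\max(m\log3,\ p^2)$.

Let $Z$ be standard Gaussian. Since $m\le pe^{p/4}$, the norm condition fails with probability at most $me^{-p/2}\le pe^{-p/4}$. With probability at least $1/2$, the algorithm finds $W=Z^{\mathsf T}Z/2$ within $R=4\xi pm$.

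For large $p$, at least half of the symmetric sign matrices have operator norm at most $3\sqrt p$ [16]. Apply the packing bound to their $p(p+1)/2$ free entries, and scale the chosen matrices by $\delta/(6\sqrt p)$. This gives a set of at least $e^{p^2/20}$ matrices whose non-zero differences satisfy
$$\|X\|\le\delta,\qquad \delta^2p/72\le\|X\|_F^2\le\delta^2p .$$
Take $L=\delta\sqrt p$, so that $RL=p^2/40$.

Suppose $12\tau\sqrt{\delta^3p}\le M$. Lemma D then gives $\beta\le e^{M-3M+M}\le e^{-p^2}$. Lemma E bounds the success probability by
$$e^{p^2/40}\bigl(e^{-p^2/20}+e^{-p^2}\bigr)<\tfrac12,$$
a contradiction. Therefore $\tau\ge c\,m\sqrt{\delta p}\ge c\,p^{3/4}\sqrt{b/\xi}$, and
$$Q\ge c\,p^{5/4}\sqrt{\frac b{\xi G}}.$$
Together with Eq. (7), this proves the theorem. ∎

### Proof of the Corollary

Changing $B$ or $\xi$ by a constant factor changes $\mathcal L$ by at most a constant factor. On the stated class $\|F\|_F\ge cG/\sqrt r$, so Theorem 1 gives the upper bound.

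For the lower bound, assign each known vector $a=\frac12\sqrt G\,e_j$, for $j\le r$, to $\lfloor B/(2r)\rfloor$ samples. These samples contribute a matrix with $r$ equal eigenvalues in $[G/(4r),G/(2r)]$. Fill the remaining samples with a hard model of Theorem 2 at precision $\xi=C_2\varepsilon/\sqrt r$, where $C_2$ is chosen below.

As long as $C_2\varepsilon\le1$, both families have $\min(m,p)\ge cr$. In both, $\mathbb E\|z_i\|^4\le Cp^2$ and $\mathbb E\langle z_i,z_j\rangle^2\le p$ for $i\ne j$. By Eq. (4), the hard part has expected squared Frobenius norm at most
$$CG^2(1/m+1/p)\le CG^2/r.$$
With probability at least $0.8$, the norm condition therefore holds and
$$G/4\le\operatorname{tr}F\le G,\qquad \frac G{4\sqrt r}\le\|F\|_F\le\frac{CG}{\sqrt r},$$
with $C$ independent of $C_2$. On this event the model lies in the stated class.

Choose $C_2$ large and then $\varepsilon_0$ small. Subtracting the known part from an estimate of relative error $\varepsilon$, and rescaling, gives the hard model's matrix within $\xi G$. This happens with probability at least $0.8\cdot\frac23>\frac12$, which is all that the proof of Theorem 2 uses. ∎
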